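\documentclass{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{tikz}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\begin{document}
\begin{frontmatter}
\title{Flipping the Winner of a Poset Game with Three Extra Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a poset game, two players alternately delete a vertex of a finite partially ordered set together with everything above it, and the player who deletes the last vertex wins. Kalinich showed that any such game $G$ can be turned efficiently into a game $\neg G$ of linear size with the opposite winner. His proof, and its simplification by Fenner and Rogers, rest on binary arithmetic with nim-values. We give a construction that needs neither arithmetic nor nim-values: take two copies of $G$, put one vertex under the first, and put two incomparable vertices under the second. If $G$ has $g$ vertices, the result has $2g+3$. The proof is an explicit strategy with three cases. We also recover Kalinich's reduction from Boolean formulas of logarithmic depth to poset games.
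\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Definition of a Poset Game}

A poset game is played on a finite partially ordered set, whose elements we call vertices. To \emph{take} a vertex $v$ is to delete every vertex $w\ge v$. The two players take vertices in turn, and a player who faces the empty poset loses. We call a game \emph{winning} if the first player can force a win, and \emph{losing} otherwise. Thus a game is winning exactly when some move turns it into a losing game.

We write $A+B$ for disjoint copies of $A$ and $B$ placed side by side, with no relations between them. We write $A/B$ for disjoint copies in which every vertex of $A$ is above every vertex of $B$, and $/$ is applied before $+$. A list of vertices in braces, such as $\{b,c\}$, denotes the poset in which those vertices are incomparable. The \emph{$m$-tower} $T_m$ is the totally ordered set with $m$ vertices.

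\subsection{Impartial Games and Nim-Values}

The earlier constructions use the theory of Sprague \cite{Sprague35} and Grundy \cite{Grundy39}. The nim-value $\mathrm{Nim}(G)$ is the least non-negative integer that is not the nim-value of a game one move from $G$. It is zero precisely for losing games. Placing two games side by side combines their nim-values by bitwise exclusive or, and placing an $m$-tower under a game adds $m$ to its nim-value. We recall this only for comparison, since none of our proofs uses it.

\subsection{Earlier Work on Poset Games}

Kalinich \cite{Kalinich} proved that the winner of a poset game can be flipped with a linear increase in size, in such a way that any two new vertices can be compared in polylogarithmic time given access to the old order. He deduced that finding the winner is $NC^1$-hard. His construction attaches towers of heights $1,2,4,\dots$ under and beside $G$, and his proof follows the carries through the binary digits of $\mathrm{Nim}(G)$.

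The simplest earlier proof that we know is in the survey of Fenner and Rogers \cite{FennerRogers}. Their construction, which we restate from memory, chooses $k$ with $2^k\ge g$, where $g$ is the size of $G$, and forms
\[
\bigl(G/T_{2^k-1}+T_{2^k}\bigr)/T_1\;+\;G .
\]
This has $2g+2^{k+1}\ge 4g$ vertices. To verify it, one uses the Sprague--Grundy sum rule, the rule for a tower placed underneath, the bound $\mathrm{Nim}(G)\le g$, and a calculation with the binary digit of weight $2^k$. Our construction dispenses with all four, and the part that it adds does not depend on $G$.

Grier \cite{Grier} showed that finding the winner is PSPACE-complete, and Hashimoto \cite{Hashimoto} recently proved this for posets with two levels. Because PSPACE is closed under complement, these results also give a polynomial-time way to flip the winner. That route passes through general reductions and gives no linear bound on the size.

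\section{Constructing $\neg G$}

\subsection{Overview of the Construction}

Let $a$, $b$ and $c$ be three new vertices, and define
\[
\neg G \;=\; G/\{a\}\;+\;G/\{b,c\}.
\]
\begin{center}
\begin{tikzpicture}[dot/.style={circle,fill,inner sep=1.6pt},
  gamebox/.style={draw,rounded corners,minimum width=1.7cm,minimum height=0.8cm}]
\node[gamebox] (L) at (0,1.2) {$G$};
\node[gamebox] (R) at (3,1.2) {$G$};
\node[dot,label=below:$a$] (a) at (0,0) {};
\node[dot,label=below:$b$] (b) at (2.5,0) {};
\node[dot,label=below:$c$] (c) at (3.5,0) {};
\draw (a)--(L) (b)--(R) (c)--(R);
\end{tikzpicture}
\end{center}
Taking any one of the new vertices deletes the copy of $G$ above it. This leaves the other copy and two new vertices, which the players can pair off. When $G$ is winning, the second player will imitate the first player's moves from one copy to the other until he can reach such a position with the surviving copy losing.

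\subsection{The Lemma Needed for the Construction}

\begin{lem}\label{pair}
If $H$ is losing, then $H/\{b,c\}$ and $H/\{a\}+\{c\}$ are losing.
\end{lem}

\begin{proof}
In either game there are two vertices outside $H$. They are incomparable, and moves in $H$ do not delete them. The second player answers moves in $H$ according to his winning strategy for $H$, so the first player must eventually take one of the two outside vertices. The second player then takes the other, after which nothing is left.
\end{proof}

\subsection{Flipping the Winner}

We treat winning games first and losing games second.

\begin{thm}\label{win}
If a finite poset game $G$ is winning, then $\neg G$ is losing.
\end{thm}

\begin{proof}
Assume by induction that the theorem holds for all games with fewer vertices than $G$. For each first move in $\neg G$, we give a reply that leaves a losing game.

\medskip\noindent
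\emph{Case 1: The first player takes $a$, $b$ or $c$.} Since $b$ and $c$ are symmetric, we may assume that what remains is $G/\{b,c\}$ or $G/\{a\}+\{c\}$. The second player makes a winning move in the remaining copy of $G$, turning it into a losing game $H$. Lemma~\ref{pair} applies.

\medskip\noindent
\emph{Case 2: The first player turns one copy of $G$ into a losing game $H$.} The second player takes whichever of $a$ and $b$ lies under the other copy. This leaves $H/\{b,c\}$ or $H/\{a\}+\{c\}$, and Lemma~\ref{pair} applies again.

\medskip\noindent
\emph{Case 3: The first player turns one copy of $G$ into a winning game $H$.} The second player makes the same move in the other copy. This leaves $\neg H$, which is losing by induction.
\end{proof}

\begin{thm}\label{lose}
If a finite poset game $G$ is losing, then $\neg G$ is winning.
\end{thm}

\begin{proof}
The first player takes $a$. This leaves $G/\{b,c\}$, which is losing by Lemma~\ref{pair}.
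\end{proof}

It remains to record the cost of the construction.

\begin{lem}\label{size}
If $G$ has $g$ vertices, then $\neg G$ has $2g+3$ vertices. Any two of them can be compared with at most one query to the order of $G$ and $O(\log (g+2))$ further steps.
\end{lem}

\begin{proof}
The vertices are $a$, $b$, $c$ and the pairs $(i,v)$ with $i\in\{1,2\}$ and $v\in G$. The strict relations are $a<(1,v)$, $b<(2,v)$ and $c<(2,v)$ for all $v$, together with $(i,v)<(i,w)$ whenever $v<w$ in $G$. So it suffices to read the two names and make at most one query.
\end{proof}

This completes the proof of Kalinich's theorem, including its bounds on size and time.

For readers who know nim-values, here is another view of the construction. A standard rule \cite{WinningWays,FNS} says the following. List in increasing order, as $x_0,x_1,\dots$, the non-negative integers that are not nim-values of games one move from $B$. Then $\mathrm{Nim}(G/B)=x_{\mathrm{Nim}(G)}$. The list is $1,2,3,4,\dots$ for $B=\{a\}$ and $0,2,3,4,\dots$ for $B=\{b,c\}$. These differ only in their first entries, so the two halves of $\neg G$ cancel unless $\mathrm{Nim}(G)=0$.

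\section{Reduction of Boolean Formulas to Poset Games}

\subsection{Constructing OR and AND Gates}

We now read a winning game as true and a losing game as false. The following OR gate is folklore and is the one used in \cite{Kalinich}.

\begin{lem}\label{or}
The game $A/B$ is winning if and only if $A$ or $B$ is winning.
\end{lem}

\begin{proof}
A move in $B$ deletes all of $A$, so it leaves the same game as it would in $B$ alone. If $B$ is winning, this gives a winning move in $A/B$. If $B$ is losing, no such move wins. In that case $A/B$ is winning exactly when $A'/B$ is losing for some $A'$ one move from $A$. By induction on the size of $A$, this happens exactly when some such $A'$ is losing, that is, when $A$ is winning.
\end{proof}

By De Morgan's law, $\neg\bigl((\neg A)/(\neg B)\bigr)$ is winning exactly when both $A$ and $B$ are. By Lemma~\ref{size}, this AND gate has $4(|A|+|B|)+15$ vertices.

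\subsection{Reducing $NC^1$ Circuits to Poset Games}

\begin{thm}\label{formula}
Let $F$ be a Boolean formula of depth $d$, built from variables and constants by NOT gates and two-input AND and OR gates. For each assignment $x$ there is a poset game with at most $5\cdot 8^d-3$ vertices that is winning if and only if $F(x)$ is true. Its vertex set depends only on $F$, and each entry in the table of its order relation is a constant or a single variable of $F$.
\end{thm}

\begin{proof}
Represent each leaf by two vertices $u$ and $v$, with $u<v$ if the leaf is true and with $u$ and $v$ incomparable if it is false. The first of these games is winning and the second is losing. Now work up through $F$, applying the three gates. Each gate only copies existing entries of the table and adds constant ones.

A leaf has $2=5\cdot8^0-3$ vertices. If each input to a gate has at most $s$ vertices, then its output has at most $8s+15\le 8(s+3)-3$. The size bound follows by induction on $d$.
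\end{proof}

A language in $NC^1$ has formulas of depth $O(\log n)$ on inputs of length $n$. For these formulas the games of Theorem~\ref{formula} have polynomial size, and each bit of their description is a constant or an input bit. Hence finding the winner of a poset game is $NC^1$-hard under polynomial-size projections.

\section{Future Work}

It is natural to ask whether the winner can be flipped efficiently with only $g+O(1)$ vertices. The most direct attempt fails. For a poset $P$ with a marked vertex $x$, let $P[G]$ be the result of replacing $x$ by a copy of $G$, each of whose vertices is related to the rest of $P$ as $x$ was.

\begin{prop}
There is no finite poset $P$ with a marked vertex such that $P[G]$ is losing for every winning game $G$.
\end{prop}

\begin{proof}
Otherwise $P[T_m]$ is losing for all $m\ge1$. Let $Q$ be $P$ without the vertices strictly above $x$. For each $m\ge0$, the game $Q[T_m]$ is one move from $P[T_{m+1}]$, so it has a winning move $y_m$. This move is not in the tower, since that would leave some winning game $Q[T_k]$. It is not below $x$, since taking the same vertex in $P[T_1]$ would leave the same losing game. So $y_m$ is a vertex of $P$ incomparable with $x$.

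As $P$ is finite, $y_k=y_m$ for some $k<m$. Taking this vertex in $Q[T_m]$ and in $Q[T_k]$ gives two losing games. Shortening the tower is a move from the first to the second, which is a contradiction.
\end{proof}

Thus a construction that inserts copies of $G$ into a fixed poset needs at least two copies. We leave open whether one can do better by using the internal structure of $G$.

\section{Acknowledgements}

The flipping theorem, its application to formulas, and the idea of cancelling two modified copies of $G$ against each other are due to Kalinich \cite{Kalinich}. The notation $A+B$ and $A/B$ follows Fenner and Rogers \cite{FennerRogers}. Imitating and pairing moves are classical devices \cite{WinningWays}, and Lemma~\ref{pair} is an instance of familiar facts about sums of games. We have not seen the construction $G/\{a\}+G/\{b,c\}$ or the strategy of Theorem~\ref{win} elsewhere.

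\end{document}
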